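# Quantile Slice Sampling with Unbounded Importance Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine exactly when the univariate quantile slice sampler is geometrically ergodic. The existing guarantee requires a bounded ratio of target to pseudo-target density. We replace this requirement with a condition on the slices that is necessary and sufficient, without any assumption on tails or on the number of modes. The condition gives a lower bound on the spectral gap that is sharp in each of its two parameters, up to one logarithm. When the ratio has monotone tails, it says that the hazard rate of the pseudo-target is at most a constant multiple of that of the target. Thus any normal pseudo-target for a normal target yields a geometrically ergodic chain, as does any Student-$t$ pseudo-target for a Student-$t$ target. For shrinking hyperrectangles in any dimension, we weaken boundedness to a reverse Hölder inequality and obtain an exact criterion for a class of product targets. A bivariate normal example shows that correlation can destroy geometric ergodicity.

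## 1 Introduction

The shrinkage procedure of Neal (2003) lets a slice sampler move within a slice that it cannot compute. Heiner, Johnson, Christensen, and Dahl (2024) paired the procedure with a pseudo-target density $\hat\pi$, chosen to approximate the target density $\pi$. Their *quantile slice sampler* maps $\theta$ through the distribution function $\widehat\Pi$ of the pseudo-target and applies shrinkage to the density

$$w(x)=\frac{\pi(\theta)}{\hat\pi(\theta)},\qquad \theta=\widehat\Pi^{-1}(x),\quad 0<x<1. \tag{1}$$

Their convergence theorem (their Proposition 2, with Proposition 3 for the multivariate case) states that the chain is reversible, and uniformly ergodic if $w$ is bounded. It gives no rate when the tails of the pseudo-target are too light, even slightly. This article settles when the rate is geometric in the univariate case, and extends the multivariate guarantee to unbounded ratios.

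Much is known about the *ideal* slice sampler, which draws exactly from the slice. Mira and Tierney (2002) proved uniform ergodicity for bounded ratios. Roberts and Rosenthal (1999) gave conditions on slice volumes that imply geometric ergodicity, including for unbounded densities. Natarovskii, Rudolf, and Sprungk (2021) showed that the spectral gap depends on these volumes alone.

The closest work on shrinkage compares hybrid samplers with the ideal one (Qin, Ju, and Wang, 2023; Łatuszyński and Rudolf, 2024; Power, Rudolf, Sprungk, and Wang, 2024). These comparisons give a spectral gap when the hybrid step mixes uniformly well over the slices, or uniformly well on average over the heights below a state. The last two papers apply them to stepping out and shrinkage when slices have at most two components. Campbell (2026) computes the cost of shrinkage when slices are intervals.

A pseudo-target that is too light in both tails lies outside this theory. The high slices are then two short intervals at opposite ends of $(0,1)$, and the probability of crossing between them tends to zero. In such cases the comparison of Power et al. (2024) yields only subgeometric rates.

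Our starting point is that the chain need not mix on a high slice. It only needs to work its way down to the low slices, where mixing is easy. We identify exactly when it can do so at a geometric rate.

Section 2 states the criterion. Section 3 turns it into a rule for pseudo-target tails, and Section 4 gives examples. Section 5 treats multivariate samplers, and Section 6 discusses what remains open. Proofs are collected in the appendix.

## 2 Slice geometry determines geometric ergodicity

As in Heiner et al. (2024), let $w:(0,1)^D\to[0,\infty)$ be a lower semicontinuous probability density. Write $\nu(E)=\int_Ew$, let $|E|$ be Lebesgue measure, and let $A_v=\{w>v\}$ be the slice at height $v>0$. Slices are open, and $|A_v|\le1/v$. A *box* is a hyperrectangle with sides parallel to the axes.

One update from a state $x$ with $w(x)>0$ sets $V=Uw(x)$, with $U$ uniform on $(0,1)$, and $H_0=(0,1)^D$. It then draws $Z_{k+1}$ uniformly from $H_k$ and accepts it if $Z_{k+1}\in A_V$. Otherwise $H_k$ is cut at $Z_{k+1}$ in every coordinate, and $H_{k+1}$ is the piece containing $x$. Let $P$ be the transition kernel. Its Dirichlet form and spectral gap are

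$$\mathcal E(f)=\frac12\iint[f(x)-f(y)]^2P(x,dy)\,\nu(dx),\qquad \gamma=\inf_f\frac{\mathcal E(f)}{\operatorname{Var}_\nu(f)},$$

where the infimum is over nonconstant $f\in L^2(\nu)$.

The chain is *geometrically ergodic* if, for some $\rho<1$, we have $\|P^n(x,\cdot)-\nu\|_{\rm TV}=O(\rho^n)$ for $\nu$-almost every $x$. For an irreducible, aperiodic, reversible chain, this holds if and only if $P$ has norm less than 1 on the mean-zero functions in $L^2(\nu)$ (Roberts and Rosenthal, 1997; Roberts and Tweedie, 2001). By Lemma A1, our chain has these three properties and $P$ is positive semidefinite. Hence $\gamma\le1$, and geometric ergodicity is equivalent to $\gamma>0$.

### 2.1 A necessary and sufficient condition

Let $D=1$. For $g\ge0$ and $r>0$, define

$$N_rg(x)=\int_0^1\frac{g(y)}{r+|x-y|}\,dy .$$

Informally, $N_r1_A(x)$ counts the proposals expected to land in $A$ while the interval around $x$ shrinks to width $r$.

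**Condition $\mathrm C(\varepsilon,K)$**, where $0<\varepsilon\le1/8$ and $K\ge2$. For all $x\in(0,1)$, $r\in(0,1]$, and $v>0$,

$$N_r1_{A_v}(x)\le\varepsilon\quad\Longrightarrow\quad N_r(w1_{A_v})(x)\le Kv\,N_r1_{A_v}(x). \tag{2}$$

In words, at any location and scale where a slice is still unlikely to have been hit, the weighted average of $w$ over that slice is at most $K$ times its height.

**Proposition 1.** *The univariate quantile slice sampler is geometrically ergodic if and only if $\mathrm C(\varepsilon,K)$ holds for some $\varepsilon$ and $K$. More precisely:*

*(a) There is a universal constant $c>0$ such that $\mathrm C(\varepsilon,K)$ implies*

$$\gamma\ge\frac{c\,\varepsilon}{K^2\log K}.$$

*(b) Let $b>0$ be such that $\nu(E)\le1/2$ whenever $|E|\le b$. If $\gamma>0$, then $\mathrm C(\varepsilon,K)$ holds with $\varepsilon=\min(\gamma/80,\,b/2)$ and $K=40/\gamma$.*

Such a $b$ always exists because $w$ is integrable. The proof occupies Section A2. For (a), we join each state to the low slices by a random path that lowers the height by a fixed factor at every step. Condition (2) prevents these paths from crowding together. For (b), we bound the probability of leaving the part of a slice that lies in an interval, and combine these bounds over all scales.

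### 2.2 Relation to independence Metropolis–Hastings and ideal slice sampling

Geometric ergodicity cannot be upgraded to uniform ergodicity when $w$ is unbounded. After $n$ updates, $w(X_n)>w(X_0)U_1\cdots U_n$ for independent uniform $U_i$. Taking $w(X_0)$ large shows that $\sup_x\|P^n(x,\cdot)-\nu\|_{\rm TV}=1$ for every $n$.

Independence Metropolis–Hastings (IMH) with proposal $\hat\pi$ is never geometrically ergodic when $w$ is unbounded (Mengersen and Tweedie, 1996). Proposition 1 therefore identifies exactly when continuing to shrink after a rejection restores a geometric rate.

For both IMH and the ideal slice sampler, the gap is determined by the volumes $|A_v|$. With shrinkage, the position of the slices matters as well.

**Proposition 2.** *For every unbounded $w$ on $(0,1)$, there is a lower semicontinuous density with the same slice volumes whose quantile slice sampler is not geometrically ergodic.*

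The construction is in Section A3. Consequently, no moment condition weaker than boundedness can replace (2). Applied to $w(x)=x^{-1/2}/2$ (see Section 4), the proposition also gives a target on which the ideal sampler is geometrically ergodic and the shrinkage sampler is not.

## 3 Selecting a pseudo-target by its hazard rate

In most applications $w$ can be unbounded only at the endpoints, and it is eventually monotone there. The criterion then takes a simple form, which is derived in Section A3.

**Proposition 3.** *Let $D=1$. Suppose $w$ is bounded on compact subsets of $(0,1)$, and is either bounded or monotone near each endpoint. The sampler is geometrically ergodic if and only if each endpoint at which $w$ is unbounded satisfies the corresponding one of*

$$\limsup_{t\downarrow0}\frac{\nu((0,t))}{t\,w(t)}<\infty,\qquad \limsup_{t\downarrow0}\frac{\nu((1-t,1))}{t\,w(1-t)}<\infty. \tag{3}$$

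Let $\Pi$ be the distribution function of the target. By (1), the second ratio in (3) is

$$\frac{\hat\pi(\theta)}{1-\widehat\Pi(\theta)}\Bigg/\frac{\pi(\theta)}{1-\Pi(\theta)},\qquad\theta=\widehat\Pi^{-1}(1-t),$$

and the first is its left-tail counterpart. A pseudo-target may therefore have lighter tails than the target, provided its hazard rate is larger by at most a constant factor.

## 4 Illustrations and sharpness

### 4.1 Standard targets

In each case below, $\log(\pi/\hat\pi)$ has a rational derivative, so the tails of $w$ are monotone and Proposition 3 applies. Pseudo-targets for positive variables are truncated at 0, and $w$ is bounded at that endpoint.

| Target | Pseudo-target | Limiting hazard ratio | Geometrically ergodic |
|---|---|---|---|
| Normal, variance $\sigma^2$ | Normal, variance $\hat\sigma^2<\sigma^2$ | $\sigma^2/\hat\sigma^2$ | Yes |
| Student-$t_k$ | Student-$t_m$, $m>k$ | $m/k$ | Yes |
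| Inverse gamma, shape 2 | Student-$t_m$, $m>2$ | $m/2$ | Yes |
| Gamma, shape 2.5 | Normal | $\infty$ | No |

In every row $w$ is unbounded, so the earlier guarantee does not apply and IMH is not geometrically ergodic.

### 4.2 Sharpness of the bound

Let $w(x)=(1-\alpha)x^{-\alpha}$ with $1/2\le\alpha<1$. The slices are intervals, so shrinkage reproduces the ideal sampler. Section A3 verifies $\mathrm C(1/8,K)$ with $K=2/(1-\alpha)$. One update lowers $\log w$ by at most $-\log U$, so reversibility gives $\mathcal E(\log w)\le\mathrm E[(\log U)^2]=2$. Since $\operatorname{Var}_\nu(\log w)=\alpha^2/(1-\alpha)^2$, we get $\gamma\le32/K^2$. The power of $K$ in Proposition 1(a) is thus optimal.

Now let $w$ be uniform on $(0,a)\cup(1-a,1)$ with $a\le1/4$. Every nonempty slice has $N_r1_{A_v}\ge a$ for $r\le1$, so $\mathrm C(\varepsilon,2)$ holds with $\varepsilon=a/2$. The chain changes component with probability $a$, so $\gamma\le2a=4\varepsilon$. The power of $\varepsilon$ is also optimal.

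## 5 Multivariate sampling

The descent argument also applies to shrinking boxes. Write $\langle g\rangle_H$ for the average of $g$ over $H$.

**Proposition 4.** *Let $D\ge1$. Suppose that there are $p>1$ and $C_0<\infty$ such that*

$$\langle w^p\rangle_H^{1/p}\le C_0\,(1+\langle w\rangle_H)\quad\text{for every box }H\subseteq(0,1)^D. \tag{4}$$

*Then the sampler is geometrically ergodic.*

Inequality (4) is a reverse Hölder inequality, and every bounded $w$ satisfies it. The results of this section are proved in Section A4.

### 5.1 Independent components

**Proposition 5.** *Let $w(x)=\prod_dw_d(x_d)$, where each $w_d$ is a positive continuous density.*

*(a) If the multivariate sampler is geometrically ergodic, then so is the univariate sampler for every $w_d$.*

*(b) The converse holds if every $w_d$ is monotone near both endpoints, and $w_d(2t)/w_d(t)$ and $w_d(1-2t)/w_d(1-t)$ stay bounded as $t\downarrow0$.*

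Under the assumptions of (b), the hazard criterion, checked in each coordinate, is necessary and sufficient. This covers all products of the normal and Student-$t$ pairs in the first two rows of the table.

### 5.2 A correlated target

Dependence creates an obstacle with no univariate counterpart. One coordinate can require so many shrinking steps that another barely moves.

**Proposition 6.** *Let the target be $\theta_2\sim\mathcal N(0,1)$ and $\theta_1\mid\theta_2\sim\mathcal N(3\theta_2,1)$. With independent standard normal pseudo-targets, the multivariate sampler is not geometrically ergodic.*

Every marginal and full conditional here passes the test of Proposition 3. The cascading pseudo-targets of Heiner et al. (2024) repair the problem. Normal conditionals with the correct means and any fixed variances make $w$ a product, to which Proposition 5(b) applies.

## 6 Discussion

In one dimension, the quantile slice sampler is uniformly ergodic exactly when $w$ is bounded, and geometrically ergodic exactly when (2) holds for some $\varepsilon$ and $K$. In the latter case, every square-integrable function satisfies a central limit theorem (Roberts and Rosenthal, 1997). These statements assume exact arithmetic, so they do not remove the rounding problems caused by very light pseudo-target tails.

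We do not know whether the logarithm in Proposition 1(a) is needed. For $D\ge2$, our criterion is exact only for the products in Proposition 5(b), and we have not tracked how the gap depends on $D$. Proposition 6 shows that a general multivariate criterion must reflect dependence between coordinates.

# Appendix

## A1 Lemmas on shrinkage and descent

We continue the sequence $(H_k,Z_{k+1})$ indefinitely, as though every proposal were rejected. Given $x$, its coordinates evolve independently, each by univariate shrinkage. If $x$ has relative position $u$ in a side, one cut multiplies the length of that side by $1/2+u(1-u)\le3/4$ on average. Thus each side of $H_k$ has mean length at most $(3/4)^k$, and the boxes shrink to $x$ almost surely.

For an open set $A$ containing $x$, the time $\tau=\min\{k\ge0:Z_{k+1}\in A\}$ is therefore finite. Let $s_A(x,\cdot)$ be the density of the accepted point $Z_{\tau+1}$.

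### A1.1 The transition density

The first lemma recovers the reversibility proved by Heiner et al. (2024). Positivity for shrinkage on a circle is due to Hasenpflug, Telezhnikov, and Rudolf (2025), and (A1) is an instance of Lemma 17 of Power et al. (2024).

**Lemma A1.** *For open $A$, there is a measure $\mu_A$ on boxes such that, for every $x\in A$,*

$$\Pr{}_x(H_\tau\in dH,\ Z_{\tau+1}\in dy)=1_H(x)\,1_{H\cap A}(y)\,\mu_A(dH)\,dy .$$

*On $A\times A$, the density $s_A$ is symmetric and at least 1. The kernel $P$ is reversible, positive semidefinite, irreducible, and aperiodic, and*

$$2\mathcal E(f)=\int_0^\infty e_f(v)\,dv,\qquad e_f(v)=\iint_{A_v\times A_v}[f(x)-f(y)]^2s_{A_v}(x,y)\,dx\,dy. \tag{A1}$$

**Proof.** Split the cube into $2^D$ boxes at a uniform point. Split each of these at its own independent uniform point, and continue. For fixed $x$, the boxes containing $x$, together with their splitting points, have the law of $(H_k,Z_{k+1})_{k\ge0}$.

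Call a box of this tree available if none of its strict ancestors was split at a point of $A$. Let $\mu_A(dH)$ be $|H|^{-1}$ times the expected number of available boxes in $dH$. The stated formula follows because an available box is itself split at a uniform point.

Thus $s_A(x,y)=\int1_H(x)1_H(y)\,\mu_A(dH)$ is symmetric, and the whole cube contributes 1 to it. Moreover,

$$\nu(dx)P(x,dy)=\int_0^{\min(w(x),w(y))}s_{A_v}(x,y)\,dv\;dx\,dy .$$

This gives reversibility, (A1), and a strictly positive transition density on $\{w>0\}$. Finally,

$$\int f\,Pf\,d\nu=\int_0^\infty\!\!\int\Big(\int_{H\cap A_v}f\Big)^2\mu_{A_v}(dH)\,dv\ge0.\qquad\square$$

**Lemma A2.** *Let $D=1$ and fix $x$.*

*(a) The expected number of the $Z_k$ that lie in a Borel set $E$ is $\int_E|x-z|^{-1}dz$.*

*(b) If $A$ is open, $x\in A$, and $N_r1_A(x)\le1/8$, then $s_A(x,y)\ge\frac13(r+|x-y|)^{-1}$ for almost every $y\in A$.*

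**Proof.** Take a unit-rate Poisson process of location–time pairs $(z,t)$ in $(0,1)\times(0,\infty)$. Call a point a *record* if no earlier point lies between it and $x$. The next record is the next point to fall in the current gap around $x$, and it is uniform in that gap. Hence the successive records have the law of $(Z_k)$.

We use the Mecke formula (Last and Penrose, 2017, Theorem 4.1). It says that the expected number of points with a given property is the integral, over $(z,t)$, of the probability that a point added at $(z,t)$ has that property. Records therefore have intensity $e^{-t|x-z|}$, and integrating over $t$ proves (a).

The expected number of records in $A$ by time $1/r$ is at most

$$\int_A\frac{dz}{\max(r,|x-z|)}\le2N_r1_A(x)\le\frac14 .$$

A point $(y,t)$ with $y\in A$ is accepted if it is a record and no earlier record lies in $A$. With $t_1=(r+|x-y|)^{-1}$, the Mecke formula gives

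$$s_A(x,y)\ge\int_0^{t_1}\Big(e^{-t|x-y|}-\frac14\Big)dt\ge t_1\Big(1-e^{-1}-\frac14\Big)\ge\frac{t_1}3.\qquad\square$$

### A1.2 Descent through the slices

The next lemma holds in any dimension. It is a randomized form of the path method of Diaconis and Stroock (1991). A *slice kernel at height $v$* is a Markov kernel $T$ on the cube that maps $A_v$ into itself, fixes every point outside $A_v$, and makes $dx\,T(x,dy)$ symmetric.

**Lemma A3.** *Let $\lambda>1$, $0<\delta\le1$, and $v_*>0$, and suppose $|A_v|\ge\varepsilon>0$ for $v<v_*$. Suppose that there are slice kernels $T_v$, $v\ge v_*$, such that for all $v\ge v_*$, all bounded $f$, and all $x$,*

$$\iint[f(y)-f(z)]^2\,T_v(y,dz)\,dy\le L\,e_f(v), \tag{A2}$$

$$\sum_{n\ge0}\lambda^{(1+\delta)n}\,T_vT_{\lambda v}\cdots T_{\lambda^{n-1}v}1_{A_{\lambda^nv}}(x)\le M. \tag{A3}$$

*The term with $n=0$ is $1_{A_v}(x)$. Then $1/\gamma\le C_\lambda M\delta^{-1}(L+1/\varepsilon)$, where $C_\lambda$ depends only on $\lambda$.*

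**Proof.** It suffices to bound $\operatorname{Var}_\nu(f)$ for bounded $f$. Averaging over $\log v_0$ and using (A1), choose $v_0\in[v_*,\lambda v_*)$ such that the heights $v_n=\lambda^nv_0$ satisfy

$$\sum_{n\ge0}v_ne_f(v_n)\le\frac{2\mathcal E(f)}{\log\lambda}. \tag{A4}$$

Subtract a constant so that $f$ has Lebesgue integral zero over $A_{v_0/\lambda}$, a set of measure at least $\varepsilon$. For $u\le v_0/\lambda$, restrict $y$ to this set in $e_f(u)$ and use $s_{A_u}\ge1$. This gives $e_f(u)\ge\varepsilon\int_{A_u}f^2$. Integrating over $u$,

$$\int f^2\min(w,v_0)\le\lambda\int f^2\min(w,v_0/\lambda)\le\frac{2\lambda\mathcal E(f)}{\varepsilon}. \tag{A5}$$

Write $B_n=A_{v_n}$ and $T_n=T_{v_n}$. The rest of $\int f^2w$ is at most $(\lambda-1)\sum_{n\ge0}v_n\int_{B_n}f^2$.

For each $n$, start $Y_n$ from Lebesgue measure on $B_n$ and draw $Y_j\sim T_j(Y_{j+1},\cdot)$ for $j=n-1,\dots,0$. By symmetry, $Y_j$ has density $q_{j,n}=T_j\cdots T_{n-1}1_{B_n}$, which vanishes outside $B_j$. The Cauchy–Schwarz inequality gives

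$$(1-\lambda^{-\delta})f(Y_n)^2\le\lambda^{\delta n}f(Y_0)^2+\sum_{j=1}^n\lambda^{\delta(n-j)}[f(Y_j)-f(Y_{j-1})]^2 .$$

Integrate, multiply by $v_n=\lambda^{n-j}v_j$, and sum over $n$. By (A3), $\sum_{n\ge j}\lambda^{(1+\delta)(n-j)}q_{j,n}\le M$ for every $j$. Together with (A2), this yields

$$(1-\lambda^{-\delta})\sum_{n\ge0}v_n\int_{B_n}f^2\le M\Big[v_0\int_{B_0}f^2+L\sum_{j\ge1}v_je_f(v_{j-1})\Big].$$

By (A4) and (A5), the bracket is at most $2\lambda(1/\varepsilon+L/\log\lambda)\,\mathcal E(f)$. Since $1-\lambda^{-\delta}\ge\delta(1-1/\lambda)$, the result follows. $\square$

Suppose $J\ge0$ is symmetric, vanishes outside $A_v\times A_v$, and has row integrals at most 1. Its *completion* is the slice kernel that jumps according to $J(x,y)\,dy$ and otherwise stays at $x$.

## A2 Proof of Proposition 1

In this section $C$ denotes a universal constant that may change from line to line. We will use the elementary bounds

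$$N_11_A(x)\le|A|,\qquad N_rg(x)\ge\frac12\int_0^1g\quad(r\le1). \tag{A6}$$

### A2.1 Sufficiency

Assume $\mathrm C(\varepsilon,K)$. We apply Lemma A3 with $\lambda=4/3$ and $\delta=1/(2K)$.

*Step 1: the slice kernels.* Let $v_*=\inf\{v>0:|A_v|\le\varepsilon\}$. If $|A_v|\le\varepsilon$, then (2) with $r=1$ and (A6) give $\nu(A_v)\le2Kv\varepsilon$. Because $\nu(A_v)\to1$ as $v\downarrow0$, we have $v_*>0$. By right continuity, $|A_v|\le\varepsilon$ for all $v\ge v_*$.

Let $v\ge v_*$ and $x\in A_v$. The function $r\mapsto N_r1_{A_v}(x)$ is continuous and strictly decreasing. It is at most $\varepsilon$ at $r=1$, and it diverges as $r\downarrow0$ because $A_v$ is open. Let $r_v(x)\in(0,1]$ be the point where it equals $\varepsilon$.

For $y\in A_v$, the triangle inequality gives $N_{r_v(x)+|x-y|}1_{A_v}(y)\le\varepsilon$, so $r_v(y)\le r_v(x)+|x-y|$. On $A_v\times A_v$, define

$$J_v(x,y)=\frac1{\varepsilon\,\big[\max\{r_v(x),r_v(y)\}+|x-y|\big]} .$$

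The bracket lies between $r_v(x)+|x-y|$ and twice that number. Hence the row integrals of $J_v$ on $A_v$ lie in $[1/2,1]$. Let $T_v$ be the completion of $J_v$. Lemma A2(b) gives (A2) with $L=3/\varepsilon$.

*Step 2: decay of the higher slices.* Fix $v\ge v_*$ and $x\in A_v$, and put $r=r_v(x)$. For $u\ge1$, let

$$G(u)=\varepsilon^{-1}N_r1_{A_{uv}}(x)\le1,\qquad \bar G(u)=\int_u^\infty G .$$

Markov's inequality and (2) at height $v$ give $G(u)\le K/u$. Condition (2) also applies at height $uv$, and gives

$$\bar G(u)=(\varepsilon v)^{-1}N_r\big((w-uv)_+\big)(x)\le Ku\,G(u).$$

As in Gehring (1973), such an inequality improves integrability. Since $\bar G'=-G$ almost everywhere and $\bar G(1)\le K$, we obtain $\bar G(u)\le Ku^{-1/K}$. Therefore

$$\int_1^\infty u^\delta G(u)\,du=\bar G(1)+\delta\int_1^\infty u^{\delta-1}\bar G(u)\,du\le2K .$$

Because $G$ is nonincreasing, it follows that

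$$\sum_{n\ge1}\lambda^{(1+\delta)n}G(\lambda^n)\le CK. \tag{A7}$$

*Step 3: paths that begin with a jump.* Keep $v$, $x$, and $r$ fixed. Write $B_n=A_{\lambda^nv}$, $T_n=T_{\lambda^nv}$, and $J_n=J_{\lambda^nv}$. Define $g_1=J_v(x,\cdot)$ and $g_{n+1}=T_ng_n$. By symmetry, each $g_n$ has integral at most 1, and

$$a_n:=\int_{B_n}g_n=J_vT_1\cdots T_{n-1}1_{B_n}(x)\le1 .$$

Let $\phi(y)=r+|x-y|$ and $R_n=1+\sum_{1\le i<n}a_i$. We claim that $\phi g_n\le R_n/\varepsilon$ everywhere. This is clear for $n=1$. For the induction step, use $\phi(y)\le\phi(z)+|y-z|$ and $|y-z|J_n(y,z)\le1_{B_n}(z)/\varepsilon$ to get

$$\phi(y)g_{n+1}(y)\le T_n(\phi g_n)(y)+\int|y-z|\,J_n(y,z)\,g_n(z)\,dz\le\frac{R_n+a_n}{\varepsilon}.$$

This proves the claim. Dividing by $\phi$ and integrating over $B_n$ gives $a_n\le R_nG(\lambda^n)$.

Put $n_0=\lceil\log_\lambda K\rceil$. Since $a_i\le1$, we have $R_{n_0}\le n_0$. For $n\ge n_0$, the bound $G(u)\le K/u$ gives $R_{n+1}\le R_n(1+\lambda^{n_0-n})$. Thus $R_n\le e^4n_0\le C\log K$ for every $n$, and (A7) yields

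$$\sum_{n\ge1}\lambda^{(1+\delta)n}a_n\le CK\log K. \tag{A8}$$

*Step 4: all paths.* Let $M_k$ be the supremum, over $v\ge v_*$ and $x$, of the sum in (A3) truncated at $n=k$. The sum vanishes if $x\notin A_v$. For $x\in A_v$, the first step either jumps, which is covered by (A8), or stays at $x$, which has probability at most $1/2$. Hence $M_0\le1$ and

$$M_k\le1+CK\log K+\tfrac12\lambda^{1+\delta}M_{k-1}\le1+CK\log K+\tfrac89M_{k-1}.$$

So (A3) holds with $M=CK\log K$. Lemma A3 now gives $1/\gamma\le CK^2(\log K)/\varepsilon$. $\square$

### A2.2 Necessity

We isolate the main step, since Proposition 5 needs it too.

**Lemma A4.** *Let $D=1$, $0<\kappa\le1$, and $\Lambda\ge1$, and let $b$ be as in Proposition 1. Suppose that for every interval $I$ and every $v$ with $\nu(A_v)\le1/2$,*

$$\kappa\,\nu(I\cap A_v)\le\Lambda v\,|I\cap A_v|+\int_{I\cap A_v}w(y)\int_{A_v\setminus I}\frac{dz}{|y-z|}\,dy. \tag{A9}$$

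*Then $\mathrm C(\varepsilon,K)$ holds with $\varepsilon=\min(\kappa/40,\,b/2)$ and $K=20\Lambda/\kappa$.*

**Proof.** Write $A=A_v$, and suppose $N_r1_A(x)\le\varepsilon$ with $r\le1$. By (A6), $|A|\le b$, so (A9) applies. Let

$$I_s=(x-s,x+s),\qquad m(s)=\nu(A\cap I_s),\qquad \ell(s)=|A\cap I_s|.$$

For $t\ge r$, we have $\ell(4t)\le(r+4t)\varepsilon\le5\varepsilon t$.

Fix $t\ge r$ and apply (A9) to $I_s$ with $t<s<2t$. If $y\in I_s$ and $|z-x|\ge4t$, then $|y-z|\ge\frac25(r+|z-x|)$. Such $z$ contribute at most $\frac52\varepsilon m(s)\le\frac\kappa2m(s)$, which we absorb into the left side.

Now average over $s$, uniformly on $(t,2t)$. A given pair satisfies $y\in I_s$ and $z\notin I_s$ with probability at most $|y-z|/t$. The remaining double integral therefore has mean at most $m(2t)\ell(4t)/t$, and so

$$\frac\kappa2\,m(t)\le\Big(\Lambda v+\frac{m(2t)}t\Big)\ell(4t),\qquad t\ge r. \tag{A10}$$

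Let $m^*=\sup_{t\ge r}m(t)/t$, which is at most $1/r$. Dividing (A10) by $t$ gives

$$\frac\kappa2m^*\le5\varepsilon(\Lambda v+2m^*)\le\frac\kappa8(\Lambda v+2m^*),$$

so $m^*\le\Lambda v/2$. Substituting this into (A10) gives $m(t)\le4\Lambda v\,\ell(4t)/\kappa$ for all $t\ge r$. By Fubini's theorem,

$$
\begin{aligned}
N_r(w1_A)(x)&=\int_r^\infty\frac{m(t-r)}{t^2}\,dt\le\frac{4\Lambda v}\kappa\int_r^\infty\frac{\ell(4t)}{t^2}\,dt\\
&=\frac{4\Lambda v}\kappa\int_A\frac{dz}{\max(r,|z-x|/4)}\le\frac{20\Lambda v}\kappa\,N_r1_A(x).\qquad\square
\end{aligned}
$$

To finish, take $f=1_S$ in the definition of $\gamma$. In any dimension this gives

$$\frac\gamma2\,\nu(S)\le\int_SP(y,S^c)\,\nu(dy)\qquad\text{whenever }\nu(S)\le\tfrac12. \tag{A11}$$

Let $D=1$ and $y\in S\subseteq A_v$. Leaving $S$ requires either $V\le v$ or a proposal in $A_v\setminus S$. By Lemma A2(a),

$$P(y,S^c)\le\frac v{w(y)}+\int_{A_v\setminus S}\frac{dz}{|y-z|}. \tag{A12}$$

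With $S=I\cap A_v$, these two inequalities give (A9) for $\kappa=\gamma/2$ and $\Lambda=1$. Lemma A4 then proves part (b). $\square$

## A3 Proofs of Propositions 2 and 3

### A3.1 Proof of Proposition 2

Let $w^*$ be the right-continuous decreasing rearrangement of $w$. It is finite and lower semicontinuous on $(0,1)$. It tends to infinity at 0, because every slice of $w$ has positive measure.

For $n\ge3$, let $I_n=(2^{-n},2^{-n}+8^{-n})$ and $I_n'=1-I_n$. Define $\tilde w(x)$ to be $w^*(1-x)$ on all these intervals, 0 at their endpoints, and $w^*(x)$ elsewhere. This density is lower semicontinuous and has the same slice volumes as $w$.

Fix $v>w^*(1/2)$, and let $k(v)$ be the least $k\ge3$ with $w^*(2^{-k})>v$. The part of $\{\tilde w>v\}$ in $[1/2,1)$ lies in $\bigcup_{k\ge k(v)}I_k'$, and it contains $I_n'$ for all large $n$. For $k\ne n$, the distance from $I_k'$ to $I_n'$ is at least $2^{-k}/4$. Applying (A11) and (A12) to $\tilde w$ with $S=I_n'$, we find that its gap $\tilde\gamma$ satisfies

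$$\frac{\tilde\gamma}2\le\frac v{w^*(2^{1-n})}+4|A_v|+4\sum_{k\ge k(v)}4^{-k}$$

for all large $n$. Letting $n\to\infty$ and then $v\to\infty$ gives $\tilde\gamma=0$. $\square$

### A3.2 Proof of Proposition 3

Assume (3). The bounded case is the theorem of Heiner et al. (2024), so let $w$ be unbounded. For some $v_0$, each $A_v$ with $v>v_0$ consists of at most two short intervals adjoining the endpoints, and $w\le v$ at their inner ends. By (3), the mean of $w$ over each interval is at most $K_0v$, for a constant $K_0\ge1$.

Set $\varepsilon=\min(1/8,|A_{v_0}|/3)$, and suppose $N_r1_{A_v}(x)\le\varepsilon$ with $r\le1$. By (A6), $v>v_0$. Let $I$ be a component of $A_v$ and put $d=r+\operatorname{dist}(x,I)$. Then $|I|/(d+|I|)\le1/8$, so the weight $(r+|x-y|)^{-1}$ varies over $I$ by a factor of at most $8/7$. Summing over the components gives (2) with $K=2K_0$, and Proposition 1(a) applies.

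For the power density of Section 4.2, this argument works with $v_0=1-\alpha$, $K_0=1/(1-\alpha)$, and $\varepsilon=1/8$.

Conversely, assume $\mathrm C(\varepsilon,K)$, and let $w$ be unbounded at 0. Take $x=t$, $v=w(t)$, and $r=2t/\varepsilon$. For small $t$, we have $r\le1$ and $A_v\cap(0,1/2)\subseteq(0,t)$, and

$$N_r1_{A_v}(x)\le t/r+4|A_v|\le\varepsilon .$$

By (2), $\nu(A_v\cap(0,t))\le(r+t)Kv\varepsilon\le3Kvt$. Thus $\nu((0,t))\le(3K+1)\,t\,w(t)$. The other endpoint is symmetric. $\square$

## A4 Proofs of Propositions in Section 5

### A4.1 Proof of Proposition 4

We may assume $w$ is unbounded, since Heiner et al. (2024) cover the other case. Put $W=1+w$ and $C_1=1+C_0$, so that $\langle W^p\rangle_H^{1/p}\le C_1\langle W\rangle_H$ for every box. Let $\eta=(2C_1)^{-p/(p-1)}$ and $v_*=2/\eta$.

Fix $v\ge v_*$, and call a box $H$ *sparse* if $|H\cap A_v|<\eta|H|$. The whole cube is sparse.

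*Step 1: higher slices are thin in a sparse box.* This is the stopping argument of Coifman and Fefferman (1974). In any box $H$, the set where $W>\langle W\rangle_H/2$ carries at least half of $\int_HW$. By Hölder's inequality, it occupies at least a fraction $\eta$ of $H$. Since $v\ge1$, a box with $\langle W\rangle_H>4v$ is therefore not sparse.

Let $H$ be sparse, so that $\langle W\rangle_H\le4v$. Bisect it repeatedly in all coordinates, and let $Q_i$ be the maximal resulting boxes with $\langle W\rangle_{Q_i}>4v$. These boxes are disjoint and not sparse, and $\langle W\rangle_{Q_i}\le2^{D+2}v$. Almost everywhere on the rest of $H$, we have $W\le4v$. For $\lambda\ge4$,

$$|H\cap A_{\lambda v}|\le(\lambda v)^{-p}\sum_i\int_{Q_i}W^p\le\Big(\frac{2^{D+2}C_1}\lambda\Big)^p\sum_i|Q_i|\le\frac1\eta\Big(\frac{2^{D+2}C_1}\lambda\Big)^p|H\cap A_v|. \tag{A13}$$

*Step 2: acceptance often occurs in a sparse box.* Run shrinkage on $A_v$ from $x\in A_v$. Let $\sigma\ge1$ be the first $k$ for which $H_k$ is not sparse. Put $E_k=\{k<\sigma,\ k\le\tau\}$ and $\rho_k=|H_k\cap A_v|/|H_k|$. Both are determined by $Z_1,\dots,Z_k$, and

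$$\Pr(\tau<\sigma)=\sum_k\mathrm E[1_{E_k}\rho_k].$$

The strong maximal function of $g$ at $z$ is the supremum of $\langle|g|\rangle_Q$ over closed boxes $Q$ containing $z$. Its squared $L^2$ norm is at most $C_D\int g^2$, where $C_D$ depends only on $D$ (Jessen, Marcinkiewicz, and Zygmund, 1935).

The point $Z_{k+1}$ is a corner of $H_{k+1}$. If $H_{k+1}$ is not sparse, the strong maximal function of $1_{H_k\cap A_v}$ is therefore at least $\eta$ at $Z_{k+1}$. Given $Z_1,\dots,Z_k$, this has probability at most $C_D\eta^{-2}\rho_k$. Hence

$$\Pr(\sigma\le\tau)\le C_D\eta^{-2}\sum_k\mathrm E[1_{E_k}\rho_k]=C_D\eta^{-2}\Pr(\tau<\sigma).$$

It follows that $\Pr(\tau<\sigma)\ge\zeta:=(1+C_D\eta^{-2})^{-1}$.

*Step 3: the slice kernels.* On $A_v\times A_v$, define

$$J_v(x,y)=\int_{\{H\text{ sparse}\}}1_H(x)1_H(y)\,\mu_{A_v}(dH)\le s_{A_v}(x,y).$$

By Step 2, its row integrals on $A_v$ lie in $[\zeta,1]$. Since $p>1$, we can fix $\lambda\ge4$, independently of $v$, so that the last coefficient in (A13) is at most $\zeta/(8\lambda)$. Then $J_v1_{A_{\lambda v}}\le\zeta/(8\lambda)$.

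Choose $m$ with $(1-\zeta)^m\le1/(8\lambda)$, and let $T_v$ be the $m$th power of the completion of $J_v$. Decomposing according to the time of the last jump, if there is one, gives

$$T_v1_{A_{\lambda v}}\le\Big[(1-\zeta)^m+\frac\zeta{8\lambda}\sum_{i\ge0}(1-\zeta)^i\Big]1_{A_v}\le\frac1{4\lambda}1_{A_v}.$$

Iterating gives (A3) with $\lambda^\delta=2$ and $M=2$. Each of the $m$ steps preserves Lebesgue measure, so the Cauchy–Schwarz inequality gives (A2) with $L=m^2$. Lemma A3 applies with $\varepsilon=|A_{v_*}|>0$. $\square$

### A4.2 Proof of Proposition 5

(a) It suffices to treat the first factor. Write $w(x)=w_1(x_1)w'(x')$, and start the chain from $X\sim\nu$. Since $Z_k'\to X'$ and $w'$ is positive and continuous,

$$R=\sup_k\frac{w'(Z_k')}{w'(X')}$$

is finite almost surely. It is independent of $(X_1,U)$. Choose $\Lambda\ge1$ with $\Pr(R>\Lambda)\le\gamma/4$.

The accepted point $Y$ satisfies $w_1(Y_1)>Uw_1(X_1)/R$. Let $A=\{w_1>v\}$ and let $I$ be an interval. For $y\in I\cap A$, Lemma A2(a) gives

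$$\Pr(Y_1\notin I\cap A\mid X_1=y)\le\frac\gamma4+\frac{\Lambda v}{w_1(y)}+\int_{A\setminus I}\frac{dz}{|y-z|}.$$

Apply (A11) to $S=\{x:x_1\in I\cap A\}$. This gives (A9) for $w_1$ with $\kappa=\gamma/4$. Lemma A4 and Proposition 1(a) complete the argument.

(b) Averages of products over boxes factor. By Proposition 4, it is enough to show that each factor $g=w_d$ satisfies $\langle g^p\rangle_I^{1/p}\le C\langle g\rangle_I$ on all intervals $I$, for every $p>1$ sufficiently close to 1. Here $C$ may depend on $g$ and $p$. Fix a small $t_0$, and first take $I=(a,t)\subseteq(0,t_0)$.

If $g$ is nondecreasing near 0, then $\sup_Ig\le g(t)\le Cg(t/2)\le2C\langle g\rangle_I$.

If $g$ is nonincreasing near 0, then $F(t)=\int_0^tg\le K_0\,t\,g(t)$ for $t\le t_0$ and some $K_0\ge1$. This follows from Proposition 3 when $g$ is unbounded at 0, and from positivity otherwise. Integrating $(\log F)'\ge1/(K_0t)$ gives, for $s\le t$,

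$$g(s)\le F(s)/s\le K_0(t/s)^{1-1/K_0}g(t).$$

If $p(1-1/K_0)<1$, it follows that $\langle g^p\rangle_I\le\langle g^p\rangle_{(0,t)}\le Cg(t)^p\le C\langle g\rangle_I^p$.

The same reasoning applies near 1, and in particular $g\in L^p$. Any remaining interval either has length at least $t_0/2$ or lies in $[t_0/2,1-t_0/2]$. On those intervals, $\langle g^p\rangle_I$ is bounded above and $\langle g\rangle_I$ is bounded away from zero. $\square$

### A4.3 Proof of Proposition 6

Let $\Phi$ be the standard normal distribution function, so that $x_d=\Phi(\theta_d)$. Then

$$\log w=\frac{\theta_1^2}2-\frac{\xi^2}2\le\frac{\theta_1^2}2,\qquad\xi=\theta_1-3\theta_2 .$$

Start from the target conditioned on $S_t=\{\theta_2>t\}$, and let $t\to\infty$. The variable $\xi$ remains standard normal. With probability tending to 1, we therefore have $\theta_1>2.9t$ and $\log V>(2.9t)^2/2$.

Put $\eta=1-\Phi(2.9t)\le e^{-4.2t^2}$. On the event just described, $x_1>1-\eta$, and every point of the slice has first coordinate outside $[\eta,1-\eta]$.

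Until the first coordinate of a proposal exceeds $1-\eta$, each such coordinate lies below $x_1$ and becomes the new left endpoint. These coordinates increase, and their distances from 1 are products $U_1\cdots U_j$ of independent uniform variables. Take $k=\lceil4t^2\rceil$. On the event above, the probability of accepting one of the first $k$ proposals is at most

$$\eta+\Pr(U_1\cdots U_k<\eta),$$

which tends to 0 by the law of large numbers.

So the accepted point lies in $H_k$ with probability tending to 1. Given the starting point, the second side of $H_k$ has mean length at most $(3/4)^k\le e^{-t^2}=o(1-\Phi(t))$. Meanwhile $x_2$ is uniform on $(\Phi(t),1)$. The probability of leaving $S_t$ therefore tends to 0, and (A11) gives $\gamma=0$. $\square$
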